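\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Tt}{\mathcal{T}}
\newcommand{\Dd}{\mathcal{D}}
\newcommand{\Ee}{\mathbb{E}}
\newcommand{\act}{\operatorname{Act}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\SD}{\operatorname{SD}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\Max}{\mathsf{Max}}
\newcommand{\Min}{\mathsf{Min}}

\title{The complexity of simplifying imperfect recall games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
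A player has imperfect recall when she may forget what she knew or did. Gimbert, Paul and Srivathsan showed that every one-player game without absentmindedness can be rewritten as an equivalent game with A-loss recall, on a structure called a \emph{span}. They gave an algorithm that finds a smallest span, and asked whether the associated decision problem is NP-hard.

We show that this problem is NP-complete when the size bound is written in unary, and PSPACE-complete when it is written in binary. Both results hold with two actions per information set. We then drop the requirement of minimality. If a structure has $N$ leaves and its smallest span has $k$ leaves, we construct a span in time $N^{O(\log k)}$. The same algorithm takes polynomial time on classes that strictly extend those of bounded shuffle-depth. Under the Exponential Time Hypothesis we prove a quasi-polynomial lower bound, with a smaller exponent: no algorithm always finds a span in time $K^{O((\log K)^{1/40})}$, where $K=N+k$. Finally, the worst-case size of a smallest span is $2^{\Theta(N)}$.
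\end{abstract}

\section{Introduction}

The difficulty of a game in extensive form depends on what its players remember. Two-player zero-sum games with perfect recall can be solved in polynomial time~\cite{KM92,vS96}. Imperfect recall arises when a team is modelled as one player, or when a large game is abstracted into a smaller one. It makes even one-player games NP-hard~\cite{KM92}. A tractable special case is \emph{A-loss recall}~\cite{KK95,Kline02}, in which every loss of information is explained by the player having forgotten one of her own actions.

Gimbert, Paul and Srivathsan~\cite{GPS} proved that this special case is universal for players who are not absentminded. Every such game structure has an \emph{ALR-span}: a structure with A-loss recall on which all its payoff functions can be reproduced. The cost of the simplification is the size of the span. They gave a recursive algorithm for a span of minimal size, and exhibited structures with $N$ leaves that need spans of size $2^{\Omega(\sqrt N)}$. They also obtained polynomial-time algorithms when a parameter called \emph{shuffle-depth} is bounded. They left open whether the following problem is NP-hard.

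\medskip\noindent
MIN-ALR-SPAN. The input is a one-player structure $\Tt$ without absentmindedness and an integer $k$. Does $\Tt$ have an ALR-span with at most $k$ leaves?
\medskip

Other representations of imperfect recall, such as the team belief DAG~\cite{ZFS,Car26}, are designed for mixed strategies and are not ALR-spans. Closer to our techniques is work on Boolean formulas. A span is built by branching on a variable and by splitting into connected components. Recursive backdoors for SAT use the same two operations, but measure depth instead of size~\cite{MSV,DOS}. Finding an object in time polynomial in the size of the best one has been studied for decision trees~\cite{EH89,ABFKP,KST} and for resolution proofs~\cite{BP96,AR08}. We borrow ideas from this work and indicate where we do so.

\emph{Contributions.} All our results concern players who are not absentminded. Let $\Tt$ be a one-player structure with $N$ leaves, and let $\spn(\Tt)$ be the size of a minimal ALR-span.
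\begin{enumerate}
\item We answer the question of~\cite{GPS}. MIN-ALR-SPAN is NP-complete for $k$ in unary (Theorem~\ref{thm:np}) and PSPACE-complete for $k$ in binary (Theorem~\ref{thm:pspace}). The one-player game itself is in NP. So, unless $\mathrm{NP}=\mathrm{PSPACE}$, determining the size of its best simplification is harder than solving it.
\item We compute an ALR-span, not necessarily minimal, in time $N^{O(\log \spn(\Tt))}$ (Theorem~\ref{thm:algo}). The algorithm is polynomial when a new parameter, the \emph{shuffle rank}, is bounded. This strictly extends the tractable classes of~\cite{GPS} (Corollaries~\ref{cor:one} and~\ref{cor:two}).
\item Put $K=N+\spn(\Tt)$. Unless $\mathrm{FPT}=\mathrm{W}[2]$, no algorithm always finds an ALR-span in time $K^{O(1)}$, even with no requirement on its size. The Exponential Time Hypothesis excludes time $K^{O((\log K)^{1/40})}$ (Theorem~\ref{thm:noauto}).
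\item The largest possible value of $\spn(\Tt)$ is $2^{\Theta(N)}$ (Theorem~\ref{thm:size}).
\end{enumerate}

Membership of MIN-ALR-SPAN in NP is stated in~\cite[Theorem 19]{GPS} without an encoding of $k$. The certificate there is the span itself, so the argument applies to unary $k$. By our first result it does not extend to binary $k$ unless $\mathrm{NP}=\mathrm{PSPACE}$. The second and third results are both quasi-polynomial, but their exponents do not match. The third concerns the construction of spans, and does not rule out other ways of solving the games.

\emph{Organization of the document.} Section~\ref{sec:example} gives an example and Section~\ref{sec:background} fixes notation. Section~\ref{sec:pure} characterizes spans through pure strategies. Section~\ref{sec:minimal} treats minimal spans, and Section~\ref{sec:small} treats spans that need not be minimal. Section~\ref{sec:two} turns to two players. Proofs not given in the text are in the appendix.

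\section{An example}\label{sec:example}

A team of $n$ agents stands in a row. Agent $i$ sets a switch $X_i$ to $0$ or $1$. A coin decides whether an inspector walks along the row from the left or from the right. The inspector stops at the first switch set to $1$. The agents do not see the coin. The payoff depends on the coin and on where the inspector stops, if at all.

This \emph{inspection game} has $2(n+1)$ leaves. For $n\ge2$ it does not have A-loss recall. Indeed, $X_1$ is reached both before any action and after all the other agents have played $0$.

There is a small equivalent game with A-loss recall. Read the switches from the left until a $1$ appears. Then read the remaining switches from the right until a $1$ appears or none is left. This tree has $1+n(n+1)/2$ leaves, and each leaf determines the outcome of both inspections.

The shuffle-depth of the inspection game is at least $n-1$, because fixing any switch to $0$ leaves the same game with one agent fewer. The bounds of~\cite{GPS} therefore do not recognize it as easy. What makes it easy is that the \emph{other} action, $X_1=1$, leaves a game with perfect recall. The shuffle rank takes this asymmetry into account.

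\section{Background and notations}\label{sec:background}

Until Section~\ref{sec:two} there is one player. A \emph{game structure} $\Tt$ is a finite rooted tree whose internal nodes are chance nodes or decision nodes. Decision nodes are partitioned into information sets. The edges leaving a node of the information set $I$ are labelled bijectively by $\act(I)$, and different information sets have disjoint action sets. The size $|\Tt|$ is the number of leaves. A \emph{game} adds rational chance probabilities and leaf payoffs.

All structures are \emph{non-absentminded} (NAM): no path visits an information set twice. We contract nodes with a single child. Hence every information set has at least two actions, and $\Tt$ has fewer than $2|\Tt|$ nodes. An information set is \emph{binary} if it has two actions. We assume that input structures have a decision node. Logarithms are to base $2$.

\paragraph*{Histories and recalls.}
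A \emph{sequence} is a word with at most one action from each information set. It \emph{meets} $I$ if it contains an action of $I$. Two sequences are \emph{consistent} if they do not contain different actions of one information set. When we write $\subseteq$, we treat sequences as sets of actions.

The \emph{history} of a node is the sequence of actions on the path to it. We write $S(\Tt)$ for the set of nonempty leaf histories. A structure has \emph{perfect recall} (PFR) if nodes in one information set have equal histories. It has \emph{A-loss recall} (ALR) if any two such histories are equal, or have the form $sas_1$ and $sbs_2$ with $a\ne b$ in one information set. We will use the following criterion.
\begin{quote}
$(\ast)$ If the subtrees below each chance node use pairwise disjoint collections of information sets, then the structure has ALR.
\end{quote}
It holds because the last common ancestor of two nodes in one information set is then a decision node.

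\paragraph*{Spans.}
A \emph{behavioral strategy} gives each action $a$ a probability $x_a$, with $\sum_{a\in\act(I)}x_a=1$ for each $I$. A \emph{pure strategy} $\alpha$ selects one action in each information set, and we identify it with the set of selected actions. The monomial of a sequence is $\mu(s)=\prod_{a\in s}x_a$. The \emph{leaf monomials} of a structure are the monomials of its leaf histories.

\begin{definition}[ALR-span~\cite{GPS}]
A structure $\Tt'$ with ALR is an \emph{ALR-span}, or simply a span, of a set $S$ of nonempty sequences if every $\mu(s)$, $s\in S$, equals a linear combination of leaf monomials of $\Tt'$ on all behavioral strategies. The least size of a span is $\spn(S)$. A span of $\Tt$ is a span of $S(\Tt)$, and $\spn(\Tt)=\spn(S(\Tt))$.
\end{definition}

Equality on all behavioral strategies is the same as equality modulo the constraints $\sum_{a\in\act(I)}x_a=1$. The monomial of the history of any node is a sum of leaf monomials: below that node, keep one child of each chance node. In particular the constant $1$ is such a sum, so empty histories can be ignored.

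To \emph{fix} an action $a\in\act(I)$ is to replace the subtree at each node of $I$ by the subtree at its $a$-child. This preserves ALR, since two surviving histories do not diverge at $I$. If no sequence of $S$ meets $I$, it turns a span of $S$ into a span of $S$. We therefore assume that a span of $S$ uses only information sets met by $S$.

In constructions, ``\emph{play $I$, then $\Dd$}'' denotes a node of $I$ with a copy of $\Dd$ below each action. For a sequence $g$, ``\emph{test $g$, then $\Dd$}'' denotes a path labelled $g$ that ends in $\Dd$, where every action leaving the path leads to a leaf. Copies of a structure share their information sets.

\paragraph*{Known results.} We use the following.
\begin{itemize}
\item One-player ALR games can be solved in polynomial time. So can the maxmin problem for zero-sum games in which $\Max$ has PFR and $\Min$ has ALR~\cite{KM92,vS96,KK95}; see~\cite[Section 3]{GPS}.
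\item Given a game on $\Tt$, a span $\Tt'$ and the coefficients of the linear combinations, one obtains in polynomial time a game on $\Tt'$ with the same expected payoff under every strategy~\cite[Proposition 12]{GPS}.
\item \textsc{Min-Sum Vertex Cover} is NP-hard~\cite{FLT}. It asks, for a graph $(V,E)$ and an integer $B$, whether some bijection $\pi:V\to\{1,\dots,|V|\}$ has $\cost(\pi):=\sum_{uv\in E}\min(\pi(u),\pi(v))\le B$.
\item Truth of quantified Boolean formulas in 3-CNF is PSPACE-complete~\cite{SM73}.
\item Let $\opt(\Gamma)$ be the least size of a cover in a set cover instance $\Gamma$. Unless $\mathrm{FPT}=\mathrm{W}[2]$, there is no constant $g$ and computable $f$ such that $\opt(\Gamma)\le\kappa$ can be distinguished from $\opt(\Gamma)>g\kappa$ in time $f(\kappa)|\Gamma|^{O(1)}$~\cite{LRSW}.
\item For $t\le M$, one can construct in time $2^{O(t)}M^{O(1)}$ a set $R\subseteq\{0,1\}^M$ whose projection on any $t$ coordinates is all of $\{0,1\}^t$~\cite{NSS}. Such a set is called \emph{$(M,t)$-universal}.
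\end{itemize}
The Exponential Time Hypothesis (ETH)~\cite{IP01} implies that 3-SAT with $n$ variables cannot be decided in time $2^{o(n)}$. Algorithms are deterministic and output spans as explicit trees.

\section{Spans and pure strategies}\label{sec:pure}

The definition of a span allows arbitrary real coefficients, and hence cancellations. For lower bounds we need a combinatorial description.

Let $\Tt'$ have ALR and let $\alpha$ be a pure strategy. Call $I$ \emph{reached} if some node of $I$ has a history contained in $\alpha$. Distinct histories at $I$ are inconsistent, so this history is unique. We denote it by $h_\alpha(I)$. Write $I\prec_\alpha J$ if $J$ is reached and $h_\alpha(J)$ meets $I$. In that case $h_\alpha(I)$ is a proper prefix of $h_\alpha(J)$. Thus $\prec_\alpha$ is the ancestor relation of a forest on the reached information sets.

\begin{lemma}\label{lem:prefix}
Let $h$ and $h'$ be histories of an ALR structure that both meet $J$. Write $h=h_1ah_2$, where $a\in\act(I)$ and $h_1$ does not meet $J$. If $h'$ is consistent with $h_1$, then $h'$ begins with $h_1$ followed by an action of $I$.
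\end{lemma}

\begin{proposition}\label{prop:cover}
For a structure $\Tt'$ with ALR and a set $S$ of nonempty sequences, the following are equivalent.
\begin{enumerate}
\item[(a)] $\Tt'$ is a span of $S$.
\item[(b)] For all $s\in S$ and all pure $\alpha\supseteq s$, the information sets met by $s$ are reached and pairwise comparable under $\prec_\alpha$.
\item[(c)] For all $s\in S$ and all pure $\alpha\supseteq s$, some leaf history $h$ of $\Tt'$ satisfies $s\subseteq h\subseteq\alpha$.
\end{enumerate}
These conditions can be tested in polynomial time. When they hold, suitable coefficients in $\{0,1\}$ can be computed in polynomial time.
\end{proposition}

For a sequence $\rho$, the \emph{restriction} $S|_\rho$ is obtained by keeping the sequences of $S$ consistent with $\rho$, deleting the actions of $\rho$ from them, and discarding the empty word. Join two sequences when they meet a common information set. The \emph{components} of $S$ are those of this graph. The next recurrence underlies the algorithm of~\cite[Section 5]{GPS}. We include a proof because our reductions depend on it.

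\begin{proposition}[\cite{GPS}]\label{prop:rec}
We have $\spn(\emptyset)=1$. If $S\ne\emptyset$, then $\spn(S)$ is the sum of $\spn(C)$ over the components $C$ of $S$. If $S$ is nonempty and connected, then
\[
\spn(S)=\min_{I\text{ met by }S}\ \sum_{a\in\act(I)}\spn(S|_a).
\]
\end{proposition}

As a first application, we improve the bound $2^{\Omega(\sqrt N)}$ of~\cite[Theorem 18]{GPS}.

\begin{theorem}\label{thm:size}
Every NAM structure of size $N$ has a span of size at most $2^{N-1}$. There are NAM structures of arbitrarily large size $N$, with binary information sets and leaf histories of length two, all of whose spans have size $2^{\Omega(N)}$.
\end{theorem}

\begin{proof}
As in~\cite{GPS}, playing all information sets in a fixed order gives a span. Its size is $\prod_I|\act(I)|\le 2^{\sum_I(|\act(I)|-1)}\le2^{N-1}$.

For some $c>0$ there are cubic graphs with arbitrarily many vertices $n$ and treewidth at least $cn$, namely expanders~\cite{GM09}. Take a binary information set for each vertex. Chance chooses an edge, and its two ends are played in turn. Here $N=6n$.

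Consider any span and any pure $\alpha$. By Proposition~\ref{prop:cover}(b), the ends of each edge are comparable under $\prec_\alpha$. The paths from the roots of this forest are therefore the bags of a tree decomposition, and one of them has at least $cn$ elements. So every $\alpha$ contains a leaf history of length at least $cn$. Each such history lies in at most a $2^{-cn}$ fraction of the pure strategies.
\end{proof}

\section{Minimal span}\label{sec:minimal}

Both reductions in this section force a span to choose an order on some information sets. The number of copies of certain large subtrees then measures the quality of this order.

\paragraph*{Unary size bound.}

\begin{theorem}\label{thm:np}
MIN-ALR-SPAN with $k$ in unary is NP-complete, even when all information sets are binary. Unless $\mathrm P=\mathrm{NP}$, a minimal span cannot be computed in time polynomial in $|\Tt|+\spn(\Tt)$.
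\end{theorem}

We reduce from \textsc{Min-Sum Vertex Cover}. Let $V=\{1,\dots,n\}$, $m=|E|\ge1$ and $0\le B\le nm$. Put
\[
\Delta=4m(n+1)^2,\quad q=\Delta+n+2,\quad Q=qB+\Delta+1,\quad k=(n+1)Q+qB+\Delta .
\]
Take binary information sets $X_1,\dots,X_n$. Let $\Dd_Q,\Dd_q,\Dd_E$ be binary trees with $Q$, $q$ and $m$ leaves, in which each internal node is a decision node with a new information set. Label the leaves of $\Dd_E$ by the edges. The structure $\Tt$ has a chance root with three subtrees:
\begin{enumerate}
\item $\Dd_Q$;
\item test $X_1=0,\dots,X_n=0$, then $\Dd_Q$;
\item $\Dd_E$, where the leaf $uv$ is replaced by: test $X_u=1,X_v=1$, then $\Dd_q$.
\end{enumerate}
Informally, the first two subtrees force a small span to read the $X_i$ in some order $\pi$ until a $1$ appears. The third then needs $\min(\pi(u),\pi(v))$ copies of $\Dd_q$ for each edge $uv$.

\begin{lemma}\label{lem:msvc}
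We have $\spn(\Tt)\le(n+1)Q+q\cost(\pi)+\Delta$ for every $\pi$. Conversely, if $\spn(\Tt)\le k$, then $\cost(\pi)\le B$ for some $\pi$.
\end{lemma}

\paragraph*{Binary size bound.}
A span of exponential size can use different orders on exponentially many branches. This is enough to encode a strategy in a quantified formula.

\begin{theorem}\label{thm:pspace}
MIN-ALR-SPAN with $k$ in binary is PSPACE-complete. This holds even when all information sets are binary, the root is the only chance node, and all histories have length at most five.
\end{theorem}

The proof goes through a scheduling problem. Let $X$ be a set of $m\ge2$ binary information sets. A \emph{schedule} $\Dd$ is a structure without chance nodes in which every branch plays exactly the elements of $X$. Each pure strategy $\alpha$ follows one branch, and so defines positions $\pi_\alpha:X\to\{1,\dots,m\}$.

A \emph{job} is a triple $j=(Z_j,g_j,w_j)$. Here $Z_j\subseteq X$, the \emph{guard} $g_j$ is a sequence whose information sets form a proper subset of $Z_j$, and $w_j\ge1$ is an integer. The job has \emph{weight} $2^{w_j}$ and is completed at time $t_j(\alpha)=\max\pi_\alpha(Z_j)$. With $\alpha$ uniformly random, define
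\[
c_j(\Dd)=\Ee_\alpha\big[\mathbf 1_{g_j\subseteq\alpha}\,2^{t_j(\alpha)}\big],
\qquad
\cost(\Dd)=\sum_j2^{w_j}c_j(\Dd).
\]
A node at depth $t$ is visited with probability $2^{-t}$. Hence $c_j(\Dd)$ counts the nodes at which $Z_j$ has just been completed and the history contains $g_j$. It is an integer between $0$ and $2^m$.

Given a list of jobs, we build a structure $\Tt$. Each job gets a set $Y_j$ of $w_j$ new binary information sets. The root is a chance node with the following subtrees:
\begin{itemize}
\item for all distinct $I,J\in X$: play $I$, then play $J$;
\item for each job $j$ and all distinct $I,J\in Z_j\cup Y_j$ not met by $g_j$: test $g_j$, then play $I$, then play $J$.
\end{itemize}

\begin{lemma}\label{lem:schedule}
We have $\min_\Dd\cost(\Dd)\le\spn(\Tt)\le\min_\Dd\cost(\Dd)+2^m$.
\end{lemma}

\begin{lemma}\label{lem:qbf}
From a quantified Boolean formula $\Phi$ in 3-CNF one can compute in polynomial time a set $X$, a list of jobs with the $w_j$ in unary, and an integer $B$, such that:
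\begin{itemize}
\item all guards have length at most three;
\item $B$ and all weights are multiples of $2^{|X|+1}$;
\item $\Phi$ is true if and only if some schedule has cost at most $B$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof sketch]
An existential variable is represented by two information sets $P_i,\bar P_i$, and a universal variable by one information set $U_i$. Jobs of rapidly decreasing weights force every branch to follow an order
\[
L_1,U_1,L_2,U_2,\dots,L_n,U_n,\bar L_n,\dots,\bar L_1,
\qquad\{L_i,\bar L_i\}=\{P_i,\bar P_i\}.
\]
The choice of $L_i$ is a truth value, chosen after seeing $U_1,\dots,U_{i-1}$. Four more jobs per clause have a constant total cost when the clause is satisfied, and a larger one when it is not. The full proof is in Appendix~\ref{app:minimal}.
\end{proof}

\section{Small spans}\label{sec:small}

Any span can be used to solve a game. We now ask how quickly some span can be found when a small one exists.

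\paragraph*{Shuffle rank.}
The shuffle-depth $\SD$ of~\cite{GPS} is $0$ on sets with \emph{shuffled A-loss recall}, that is, sets that acquire ALR once the actions within each sequence are suitably permuted. It is the maximum over the components for a disconnected set. In the remaining case it is $1+\min_I\max_{a\in\act(I)}\SD(S|_a)$. We refine this parameter using the rank of decision trees of Ehrenfeucht and Haussler~\cite{EH89}.

\begin{definition}[Shuffle rank]
Let $\rk(\emptyset)=0$. The rank of a disconnected set is the largest rank of a component. The rank of a nonempty connected set $S$ is the least $r\ge0$ for which some $I$ met by $S$ has $\rk(S|_a)\le r$ for all $a\in\act(I)$ and satisfies one of the following:
\begin{enumerate}
\item[(i)] every sequence of $S$ meets $I$;
\item[(ii)] at most one $a\in\act(I)$ has $\rk(S|_a)=r$.
\end{enumerate}
We put $\rk(\Tt)=\rk(S(\Tt))$.
\end{definition}

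\begin{lemma}\label{lem:rank}
If $S'\subseteq S|_\rho$, then $\rk(S')\le\rk(S)$. Moreover, $\rk(S)\le\SD(S)$ and $\rk(S)\le\log\spn(S)$.
\end{lemma}

The following procedure adapts the search of~\cite{EH89}. By the first part of Lemma~\ref{lem:rank}, it never has to undo the choice of an information set.

\medskip\noindent
\textbf{Algorithm} \textsc{Build}$(S,r)$.
\begin{enumerate}
\item If $S=\emptyset$, return a leaf.
\item If $S$ is disconnected, return a chance node above the results of \textsc{Build}$(C,r)$ for its components $C$.
\item If some $I$ is met by every sequence of $S$, return a node of $I$ above the results of \textsc{Build}$(S|_a,r)$ for $a\in\act(I)$.
\item If $r=0$, fail. Otherwise call \textsc{Build}$(S|_a,r-1)$ for every action $a$ of every information set met by $S$. Choose an $I$ for which at most one call failed, and fail if there is none. Replace the failed call, if any, by \textsc{Build}$(S|_a,r)$. Return a node of $I$ above the results.
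\end{enumerate}
If a recursive call with the same parameter $r$ fails, then so does its caller.

\begin{theorem}\label{thm:algo}
Given a NAM structure $\Tt$ of size $N$, one can compute $\rk(\Tt)$ and a span of $\Tt$ in time $N^{O(\rk(\Tt)+1)}$. In particular, the time is $N^{O(\log\spn(\Tt))}$.
\end{theorem}

\paragraph*{Efficiently solvable classes.}
Proposition~\ref{prop:cover} supplies the coefficients needed to transfer a game to its span. We obtain the following.

\begin{corollary}\label{cor:one}
A one-player NAM game with $N$ leaves and shuffle rank $r$ can be solved in time $N^{O(r+1)}$ times a polynomial in the length of its description.
\end{corollary}

Since $\rk\le\SD$, this contains~\cite[Corollary 21]{GPS}. The inspection game shows that the extension is strict. Let $S_n$ be its set of leaf histories. Restricting any switch to $0$ gives a copy of $S_{n-1}$. For $n\ge2$, the set $S_n$ is connected and no information set meets all its sequences, so it does not have shuffled A-loss recall~\cite[Proposition 8]{GPS}. Hence $\SD(S_n)\ge n-1$. On the other hand, restricting to $X_1=1$ leaves a single inspection, which has rank $0$. By induction and (ii), $\rk(S_n)\le1$.

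\paragraph*{A lower bound.}
Under standard assumptions, the running time in Theorem~\ref{thm:algo} cannot be made polynomial in $N$ and $\spn(\Tt)$.

\begin{theorem}\label{thm:noauto}
Consider algorithms that output some span of every NAM structure $\Tt$, and put $K=|\Tt|+\spn(\Tt)$.
\begin{enumerate}
\item Unless $\mathrm{FPT}=\mathrm W[2]$, none runs in time $K^{O(1)}$.
\item Under ETH, none runs in time $K^{O((\log K)^{1/40})}$.
\end{enumerate}
\end{theorem}

The main step turns a gap for set cover into a gap in the exponent of the span size.

\begin{lemma}\label{lem:gap}
Let $\Gamma$ be a set cover instance with $L\ge2$ sets and elements in total. Let $\kappa\ge1$ and $d\ge2$ be integers, and put $\tau=\kappa d^2+\log L$. In time $2^{O(\tau)}$ one can construct a NAM structure $\Tt$ such that:
\begin{itemize}
\item if $\opt(\Gamma)\le\kappa$, then $|\Tt|+\spn(\Tt)\le2^{O(\tau)}$;
\item if $\opt(\Gamma)>\kappa d^2$, then $\spn(\Tt)\ge2^{\tau(d-1)/2}$.
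\end{itemize}
The implied constants are absolute.
\end{lemma}

\begin{proof}[Proof sketch]
We take $d$ information sets with many actions and join each pair by a link. Given a small cover, a few actions cut each link, and the $d$ large information sets can then be handled separately. Without a small cover, cutting a link costs as much as playing a large information set. Set cover is a standard source of hardness for decision trees~\cite{ABFKP,KST}, and each link is a gadget of that kind. Arranging the links in a complete graph makes their costs multiply. The full proof is in Appendix~\ref{app:small}.
\end{proof}

\section{Two-player games}\label{sec:two}

Consider a zero-sum game in which neither $\Max$ nor $\Min$ is absentminded. Recall is defined from each player's own actions. Let $\Tt_{\Max}$ and $\Tt_{\Min}$ be the one-player structures obtained by treating the opponent's nodes as chance nodes.

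The construction of~\cite[Theorem 22]{GPS} attaches a span of $\Tt_{\Min}$ to every leaf of a span of $\Tt_{\Max}$. It does not need these spans to be minimal. Each original leaf monomial is a product of a $\Max$ monomial and a $\Min$ monomial, and one multiplies the two linear combinations. If $\Max$ has perfect recall, we use $\Tt_{\Max}$ as its own span and apply Theorem~\ref{thm:algo} to $\Tt_{\Min}$. In the resulting game $\Max$ has PFR and $\Min$ has ALR. This extends~\cite[Corollary 23]{GPS} as follows.

\begin{corollary}\label{cor:two}
Suppose a zero-sum game has $N$ leaves, $\Max$ has perfect recall and $\Min$ is not absentminded. Its maxmin value in behavioral strategies can be computed in time $N^{O(r+1)}$ times a polynomial in the length of its description, where $r=\rk(\Tt_{\Min})\le\log\spn(\Tt_{\Min})$.
\end{corollary}

\section{Conclusion}

We have determined the complexity of MIN-ALR-SPAN under both encodings of the size bound. We have also shown that a span can be found in time quasi-polynomial in the sizes of the input and of its minimal span, and that under ETH a quasi-polynomial bound is necessary.

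Two questions remain. The first is to close the gap between the exponents $(\log K)^{1/40}$ and $\log K$. The second is whether a one-player game can be solved in time polynomial in its description and in $\spn(\Tt)$, by a method that does not construct a span.

\begin{thebibliography}{99}\small
\bibitem{ABFKP} M. Alekhnovich, M. Braverman, V. Feldman, A. Klivans and T. Pitassi. The complexity of properly learning simple concept classes. \emph{J. Comput. Syst. Sci.} 74, 2008.
\bibitem{AR08} M. Alekhnovich and A. Razborov. Resolution is not automatizable unless W[P] is tractable. \emph{SIAM J. Comput.} 38, 2008.
\bibitem{BP96} P. Beame and T. Pitassi. Simplified and improved resolution lower bounds. \emph{FOCS}, 1996.
\bibitem{Car26} L. Carminati, B. H. Zhang, F. Cacciamani, J. Li, G. Farina, N. Gatti and T. Sandholm. Efficient representations for team and imperfect-recall equilibrium computation. arXiv:2605.01841, 2026.
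\bibitem{DOS} J. Dreier, S. Ordyniak and S. Szeider. SAT backdoors: depth beats size. arXiv:2202.08326, 2022.
\bibitem{EH89} A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. \emph{Inf. Comput.} 82, 1989.
\bibitem{FLT} U. Feige, L. Lov\'asz and P. Tetali. Approximating min sum set cover. \emph{Algorithmica} 40, 2004.
\bibitem{GPS} H. Gimbert, S. Paul and B. Srivathsan. Simplifying imperfect recall games. \emph{AAMAS}, 2025. Numbering refers to the full version, arXiv:2502.13933.
\bibitem{GM09} M. Grohe and D. Marx. On tree width, bramble size, and expansion. \emph{J. Combin. Theory Ser. B} 99, 2009.
\bibitem{IP01} R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. \emph{J. Comput. Syst. Sci.} 62, 2001.
\bibitem{KK95} M. Kaneko and J. J. Kline. Behavior strategies, mixed strategies and perfect recall. \emph{Int. J. Game Theory} 24, 1995.
\bibitem{Kline02} J. J. Kline. Minimum memory for equivalence between ex ante optimality and time-consistency. \emph{Games Econ. Behav.} 38, 2002.
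\bibitem{KST} C. Koch, C. Strassle and L.-Y. Tan. Superpolynomial lower bounds for decision tree learning and testing. arXiv:2210.06375, 2022.
\bibitem{KM92} D. Koller and N. Megiddo. The complexity of two-person zero-sum games in extensive form. \emph{Games Econ. Behav.} 4, 1992.
\bibitem{LRSW} B. Lin, X. Ren, Y. Sun and X. Wang. Constant approximating parameterized $k$-SetCover is W[2]-hard. arXiv:2202.04377, 2022.
\bibitem{MSV} N. M\"ahlmann, S. Siebertz and A. Vigny. Recursive backdoors for SAT. arXiv:2102.04707, 2021.
\bibitem{NSS} M. Naor, L. Schulman and A. Srinivasan. Splitters and near-optimal derandomization. \emph{FOCS}, 1995.
\bibitem{vS96} B. von Stengel. Efficient computation of behavior strategies. \emph{Games Econ. Behav.} 14, 1996.
\bibitem{SM73} L. Stockmeyer and A. Meyer. Word problems requiring exponential time. \emph{STOC}, 1973.
\bibitem{ZFS} B. H. Zhang, G. Farina and T. Sandholm. Team belief DAG: generalizing the sequence form to team games for fast computation of correlated team max-min equilibria via regret minimization. arXiv:2202.00789, 2022.
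\end{thebibliography}

\appendix

\section{Spans and pure strategies}

\begin{proof}[Proof of Lemma~\ref{lem:prefix}]
Let $g$ and $g'$ be the prefixes of $h$ and $h'$ before their actions at $J$. They are histories of nodes of $J$, and $h_1$ is a prefix of $g$. If $g=g'$, the claim is immediate.

Otherwise $g=scs_1$ and $g'=sc's_2$, with $c\ne c'$ in one information set. Since $h'$ is consistent with $h_1$, the action $c$ is not in $h_1$. So $h_1$ is a prefix of $s$. If $s=h_1$, then $c=a$ and $c'\in\act(I)$. If not, then $h_1a$ is a prefix of $s$, and hence of $h'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
(a)$\Rightarrow$(b). Let $s\subseteq\alpha$, and let $I$ be met by $s$. Write $\alpha^I$ for $\alpha$ with a different action at $I$. If $I$ is not reached, every leaf monomial has the same value at $\alpha$ and at $\alpha^I$. This is false for $\mu(s)$, so $I$ is reached.

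Now let $I\ne J$ be met by $s$, and let $\alpha^{IJ}$ include both changes. The linear functional
\[
f\longmapsto f(\alpha)-f(\alpha^I)-f(\alpha^J)+f(\alpha^{IJ})
\]
equals $1$ on $\mu(s)$. It is therefore nonzero on $\mu(h)$ for some leaf history $h$. Such an $h$ meets both $I$ and $J$, and agrees with $\alpha$ elsewhere. Say $I$ comes first in $h$, and let $g$ be the prefix of $h$ before $J$. If $h_\alpha(J)$ did not meet $I$, then $g$ and $h_\alpha(J)$ would be distinct consistent histories at $J$. This contradicts ALR, so $I\prec_\alpha J$.

(b)$\Rightarrow$(c). Let $J$ be the $\prec_\alpha$-last information set met by $s$. Start at a node of $J$ with history $h_\alpha(J)$, and follow $\alpha$ to a leaf.

(c)$\Rightarrow$(a). Let $H_s$ be the set of histories that contain $s$ and have no proper prefix containing $s$. A pure strategy $\alpha$ contains at most one member of $H_s$. Indeed, suppose it contains $h,h'\in H_s$. The last action $a$ of $h$ lies in $s$, and hence in $h'$. If $a\in\act(I)$, then $h=h_\alpha(I)a$ is a prefix of $h'$, so $h=h'$. Consequently
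\begin{equation}\label{eq:cover}
\sum_{h\in H_s}\mu(h)\le\mu(s)
\end{equation}
at every pure strategy, and (c) says exactly that equality always holds. Both sides are affine in the distribution at each information set. So equality extends to behavioral strategies.

Each $\mu(h)$ is a sum of leaf monomials below one node with history $h$. These nodes are incomparable for different $h\in H_s$. This proves (a) and gives coefficients in $\{0,1\}$. To test (c), it suffices to test equality in~\eqref{eq:cover} at the uniform behavioral strategy, where each side is its average over all pure strategies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rec}]
Spans of the components can be joined below a chance node. For any $I$, spans of the sets $S|_a$, $a\in\act(I)$, can be joined below a node of $I$. Both operations preserve ALR and give spans by Proposition~\ref{prop:cover}(c). This proves the upper bounds.

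Let $\Tt'$ be a minimal span of $S\ne\emptyset$. Let $I_1,\dots,I_p$ be the information sets that have a node with empty history. By Lemma~\ref{lem:prefix}, with $h_1$ empty, histories that meet a common information set start at the same $I_j$. This partitions the information sets into $p$ classes. By Proposition~\ref{prop:cover}(c), each sequence of $S$ meets only one class. So $S=S_1\uplus\dots\uplus S_p$, where each $S_j$ is a nonempty union of components.

For $a\in\act(I_j)$, join below a chance node the subtrees entered by playing $a$ as the first action. This structure has ALR, and it spans $S_j|_a$ by Proposition~\ref{prop:cover}(c). Hence
\[
\spn(S)\ge\sum_{j=1}^p\ \sum_{a\in\act(I_j)}\spn(S_j|_a).
\]
If $S$ is connected, then $p=1$ and the formula follows.

For disconnected $S$ we use induction on the number of information sets met. If $p\ge2$, then $\spn(S)\ge\sum_j\spn(S_j)$, and induction applies to each $S_j$. If $p=1$, write $S=C\uplus R$, where $C$ is the component that meets $I_1$. By induction, $\spn(S|_a)\ge\spn(C|_a)+\spn(R)-1$, where the $-1$ allows for $C|_a=\emptyset$. There are at least two actions, and $\spn(R)\ge2$. Summing over $a$ gives
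\[
\spn(S)\ge\spn(C)+2(\spn(R)-1)\ge\spn(C)+\spn(R).
\]
Induction applied to $R$ completes the proof.
\end{proof}

\section{Minimal span}\label{app:minimal}

\subsection{Unary size bound}

\begin{proof}[Proof of Lemma~\ref{lem:msvc}]
\emph{From an order to a span.} Play the $X_i$ in the order $\pi$ until the first $1$. This path has $n+1$ exits, counting the one where all are $0$. At each exit put a chance node above $\Dd_Q$ and $\Dd_E$. After the leaf $uv$ of $\Dd_E$, play those of $X_u,X_v$ that have not been played. Then put a chance node. Its first subtree plays the remaining $X_i$ in increasing order of index, until a $1$ appears or none is left. If $X_u=X_v=1$, it has $\Dd_q$ as a second subtree.

This structure has ALR by $(\ast)$. We check Proposition~\ref{prop:cover}(c). Histories of $\Tt$ that end in $\Dd_Q$ or $\Dd_q$ are covered by the corresponding copies. A failed test in the third subtree of $\Tt$ is covered because $\Dd_E$, $X_u$ and $X_v$ are played. A failed test in the second subtree is covered by the final scan in increasing order.

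The copies of $\Dd_Q$ have $(n+1)Q$ leaves. The final scans have at most $(n+1)\cdot m\cdot4\cdot(n+1)=\Delta$ leaves. The edge $uv$ has one copy of $\Dd_q$ at the $i$th exit if $i\le\min(\pi(u),\pi(v))$, and none otherwise. This gives the stated bound.

\emph{From a span to an order.} Let $\Tt'$ be a span of size at most $k$, and note that $k<(n+2)Q$. For a leaf history $b$ of $\Dd_Q$, let $\Lambda_b$ be the set of leaves of $\Tt'$ whose history contains $b$. These $Q$ sets are disjoint.

Choose a pure $\alpha\supseteq b$ in which all $X_i$ are $0$. By Proposition~\ref{prop:cover}(c), some leaf history $h_b\subseteq\alpha$ contains $b$ and meets every $X_i$. Let $a\in\act(I)$ be an action of $h_b$ outside $b$, and let $\alpha^I$ be $\alpha$ with $a$ changed. We claim that some leaf of $\Lambda_b$ has a history that meets $I$ and is contained in $\alpha^I$.
\begin{itemize}
\item If $a$ comes after all actions of $b$ in $h_b$, leave the path of $h_b$ at $a$ and follow $\alpha^I$.
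\item Otherwise, take a leaf history $h'$ with $b\subseteq h'\subseteq\alpha^I$. It exists because $b\in S(\Tt)$. Apply Lemma~\ref{lem:prefix}, with $J$ an information set of $b$ that comes after $a$. It shows that $h'$ meets $I$.
\end{itemize}
The history so obtained disagrees with $\alpha$ exactly at $I$. These leaves are therefore distinct from each other and from the leaf of $h_b$. Hence
\[
|\Lambda_b|\ge1+|h_b|-|b|\ge n+1\qquad\text{for every }b.
\]
Since $|\Tt'|<(n+2)Q$, some $b$ has $|\Lambda_b|=n+1$. Fix this $b$. Then $h_b$ consists exactly of $b$ and the actions $X_i=0$. Let $\pi$ be the order of the $X_i$ in $h_b$.

Consider an edge $uv$, an index $i\le\min(\pi(u),\pi(v))$ and a leaf history $c$ of $\Dd_q$. Let $e$ be the history of $uv$ in $\Dd_E$. Take a pure strategy that contains $b$, $e$ and $c$, and has $X_w=1$ exactly for $w\in\{u,v,\pi^{-1}(i)\}$. It contains a leaf history $h'$ of $\Tt'$ that includes $e$, $c$ and $X_u=1$.

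Let $h_1$ be the prefix of $h_b$ before $X_{\pi^{-1}(i)}$. It is consistent with $h'$ and does not meet $X_u$. By Lemma~\ref{lem:prefix}, $h'$ begins with $h_1$ followed by $X_{\pi^{-1}(i)}=1$. Thus $h'$ determines $i$, as well as $uv$ and $c$. We have found $q\cost(\pi)$ distinct leaves. They are consistent with $b$, so they lie in no $\Lambda_{b'}$ with $b'\ne b$. Therefore
\[
(Q-1)(n+1)+q\cost(\pi)\le k .
\]
This gives $q\cost(\pi)\le qB+\Delta+n+1<q(B+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
For membership, guess a structure of size at most $k$, check ALR, and apply the test of Proposition~\ref{prop:cover}. Hardness follows from Lemma~\ref{lem:msvc}, since $|\Tt|$ and $k$ are polynomial in the size of the graph. By the first part of that lemma, $\spn(\Tt)$ is polynomial on all instances of the reduction. This gives the second assertion.
\end{proof}

\subsection{Binary size bound}

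\begin{proof}[Proof of Lemma~\ref{lem:schedule}]
\emph{Upper bound.} Start from a schedule $\Dd$. Just above each node counted by $c_j(\Dd)$, insert a chance node whose other subtree plays all of $Y_j$. The result has $2^m+\cost(\Dd)$ leaves and has ALR by $(\ast)$. A leaf history of $\Tt$ either meets only $X$, or contains some $g_j$ and meets only $Z_j\cup Y_j$. In both cases Proposition~\ref{prop:cover}(c) holds.

\emph{Lower bound.} Let $\Tt'$ be a span. By Proposition~\ref{prop:cover}(b), $\prec_\alpha$ totally orders $X$ for every pure $\alpha$. Let $\pi_\alpha$ be this order, and put $t_j(\alpha)=\max\pi_\alpha(Z_j)$.

Fix the part $\beta$ of $\alpha$ outside $X$. We claim that the orders $\pi_\alpha$ then come from a schedule $\Dd_\beta$. Let $I$ be the $i$th element of $\pi_\alpha$. Suppose $\alpha'\supseteq\beta$ agrees with $\alpha$ on the first $i-1$ elements. Then $h_\alpha(I)\subseteq\alpha'$, so $h_{\alpha'}(I)=h_\alpha(I)$. The two orders thus have the same first $i$ elements, which proves the claim.

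If $g_j\subseteq\alpha$, then $Z_j\cup Y_j$ is a chain under $\prec_\alpha$, again by Proposition~\ref{prop:cover}(b). Assign $j$ to a leaf whose history is contained in $\alpha$ and meets this whole chain. That history meets $Y_j$ and the first $t_j(\alpha)$ elements of $X$. Suppose a leaf with history $h$ is assigned a nonempty set $F$ of jobs. The sets $Y_j$ are disjoint and each $w_j\ge1$, so
\[
2^{|h|}\ge 2^{\max_{j\in F}t_j(\alpha)}\prod_{j\in F}2^{w_j}\ge\sum_{j\in F}2^{w_j+t_j(\alpha)} .
\]
A history $h$ lies in a uniformly random $\alpha$ with probability $2^{-|h|}$. Writing $h_\ell$ for the history of a leaf $\ell$, we obtain
\[
|\Tt'|=\Ee_\alpha\sum_{\ell:\,h_\ell\subseteq\alpha}2^{|h_\ell|}
\ge\Ee_\alpha\sum_{j:\,g_j\subseteq\alpha}2^{w_j+t_j(\alpha)}
=\Ee_\beta\cost(\Dd_\beta)\ge\min_\Dd\cost(\Dd).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:qbf}]
We may assume that $\Phi=\exists e_1\forall u_1\cdots\exists e_n\forall u_n\,\varphi$, where each clause has exactly three existential literals and at most three universal literals, all on distinct variables. To achieve this, remove tautologies and repetitions, and add dummy variables. Then pad each clause with dummy existential variables, in all possible sign patterns.

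Let $X=\{P_i,\bar P_i,U_i:1\le i\le n\}$ and $m=3n$. We identify the literals $e_i$ and $\neg e_i$ with $P_i$ and $\bar P_i$, and the actions of $U_i$ with the values of $u_i$. Call a schedule \emph{canonical} if every branch has an order
\[
L_1,U_1,\dots,L_n,U_n,\bar L_n,\dots,\bar L_1,\qquad\{L_i,\bar L_i\}=\{P_i,\bar P_i\}.
\]
Such a branch defines a truth assignment. The literals $L_i$ are true, and $u_i$ is the action played at $U_i$.

We form $3n+1$ groups of jobs. Let $C_\gamma(\Dd)$ be the sum of $c_j(\Dd)$ over group $\gamma$. Each group has a target $b_\gamma$.

\emph{Forcing the order.} Put $X^i=\{P_l,\bar P_l,U_l:l\ge i\}$. For each $i$ there are three groups, with empty guards:
\[
\begin{array}{c|c|c}
\text{group }\gamma&\text{sets }Z_j&\text{target }b_\gamma\\\hline
3i-2&X^i\setminus\{P_i\},\ \ X^i\setminus\{\bar P_i\}&2^{m-i+1}+2^{m-i}\\
3i-1&\{P_i\},\ \ \{\bar P_i\}&2^{m-i+1}+2^{2i-1}\\
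3i&\{U_i\}&2^{2i}
\end{array}
\]
Suppose that $X^i$ occupies the positions $2i-1,\dots,m-i+1$ on every branch, as it does for $i=1$. Consider the sum of $2^{t_j(\alpha)}$ over a group, on one branch.
\begin{itemize}
\item For group $3i-2$ it is at least the target. Equality holds exactly when $P_i$ or $\bar P_i$ is last in $X^i$.
\item Given this, the sum for group $3i-1$ is at least the target. Equality holds exactly when the other of the two is first in $X^i$.
\item Given both, the sum for group $3i$ is at least the target. Equality holds exactly when $U_i$ has position $2i$.
\end{itemize}
The average $C_\gamma$ attains such a bound only if every branch does. When all three targets are attained, the supposition holds for $i+1$. Hence, for $\gamma\le3n$,
\begin{equation}\label{eq:lex}
C_{\gamma'}=b_{\gamma'}\text{ for all }\gamma'<\gamma\quad\Longrightarrow\quad C_\gamma\ge b_\gamma .
\end{equation}
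Moreover, the first $3n$ targets are all attained exactly when $\Dd$ is canonical.

\emph{Checking the clauses.} The last group has four jobs for each clause. Let $\lambda_1,\lambda_2,\lambda_3$ be the existential literals of the clause, with variable indices $i_1<i_2<i_3$. All four jobs have the guard $g$ that falsifies its universal literals. Their sets are the unions of $\{U_1,\dots,U_n\}$ with the four column headings below.

Put $\theta=2^{2n}$ and $T_l=2^{m-i_l+1}$, so that $T_1>T_2>T_3>\theta$. On a branch of a canonical schedule, the values of $2^{t_j(\alpha)}$ are:
\[
\begin{array}{l|cccc}
&\{\lambda_1\}&\{\lambda_1,\lambda_2,\bar\lambda_2\}&\{\bar\lambda_1,\lambda_2\}&\{\bar\lambda_1,\bar\lambda_2,\lambda_3\}\\\hline
\lambda_1\text{ true}&\theta&T_2&T_1&T_1\\
\lambda_1\text{ false, }\lambda_2\text{ true}&T_1&T_1&\theta&T_2\\
\lambda_1,\lambda_2\text{ false, }\lambda_3\text{ true}&T_1&T_1&T_2&\theta\\
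\text{all false}&T_1&T_1&T_2&T_3
\end{array}
\]
Each of the first three rows sums to $2T_1+T_2+\theta$, and the last sums to more. Let $b_{3n+1}$ be the sum over the clauses of the integers $2^{-|g|}(2T_1+T_2+\theta)$. Then~\eqref{eq:lex} also holds for $\gamma=3n+1$. A canonical schedule attains this last target exactly when all its branches satisfy $\varphi$.

Such a schedule exists if and only if $\Phi$ is true. A winning existential strategy prescribes $L_i$ from the earlier actions at $U_1,\dots,U_{i-1}$. Conversely, such a schedule gives a winning strategy once we fix the actions at all $P_i$ and $\bar P_i$.

\emph{Weights.} Let $W$ be the least power of two that exceeds $2^m$ times the number of jobs. Give the jobs of group $\gamma$ the weight $W^{3n+2-\gamma}$, and put $B=\sum_\gamma W^{3n+2-\gamma}b_\gamma$. The exponents $w_j$ are polynomially bounded. The weights and $B$ are multiples of $W$, and hence of $2^{m+1}$.

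All $C_\gamma$ and $b_\gamma$ are integers in $[0,W)$. So $\cost(\Dd)\le B$ if and only if $(C_\gamma)_\gamma$ is lexicographically at most $(b_\gamma)_\gamma$. By~\eqref{eq:lex}, this happens exactly when all targets are attained.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pspace}]
The recurrence of Proposition~\ref{prop:rec} can be evaluated depth-first in polynomial space. Its depth is linear in the number of information sets, and all values of $\spn$ that occur are at most $\prod_I|\act(I)|$.

For hardness, build $\Tt$ from the jobs of Lemma~\ref{lem:qbf} and put $k=B+2^m$. This structure has polynomial size and the stated form. If $\Phi$ is true, Lemma~\ref{lem:schedule} gives $\spn(\Tt)\le k$. If $\Phi$ is false, every schedule costs at least $B+2^{m+1}$, and so $\spn(\Tt)>k$.
\end{proof}

\section{Small spans}\label{app:small}

\subsection{Shuffle rank}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
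All three claims are proved by induction on the number of information sets met by $S$. They are trivial for $S=\emptyset$.

A component $C'$ of $S'$ lies in $C|_\rho$ for some component $C$ of $S$. Let $I$ witness $\rk(C)=r$. Suppose first that $C'$ does not meet $I$. Let $a$ be the action of $\rho$ at $I$ if there is one, and any action of $I$ otherwise. Then $C'\subseteq(C|_a)|_\rho$, so $\rk(C')\le r$ by induction. Suppose next that $C'$ meets $I$. Then $C'|_a\subseteq(C|_a)|_\rho$ for all $a\in\act(I)$, so $\rk(C'|_a)\le\rk(C|_a)$. Whichever of (i) and (ii) holds for $C$ also holds for $C'$, with the same $I$ and $r$. This proves the first claim.

For the other claims we may assume that $S$ is connected. Sets with shuffled A-loss recall have rank $0$, by their recursive description in~\cite[Propositions 6 and 8]{GPS}. For every $I$ met by $S$, condition (ii) gives $\rk(S)\le1+\max_a\rk(S|_a)$. Hence $\rk(S)\le\SD(S)$.

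Finally, put $r=\lfloor\log\spn(S)\rfloor$ and choose $I$ with $\spn(S)=\sum_a\spn(S|_a)$. Every summand is less than $2^{r+1}$, and at most one is at least $2^r$. Induction and (ii) give $\rk(S)\le r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
A structure returned by \textsc{Build}$(S,r)$ uses only information sets met by $S$. It has ALR by $(\ast)$, and is a span by Proposition~\ref{prop:cover}(c). By induction and the definition of rank, success implies $\rk(S)\le r$.

Conversely, suppose $\rk(S)\le r$. By Lemma~\ref{lem:rank} and induction, all recursive calls with parameter $r$ succeed. If step 4 is reached, the rank of $S$ is witnessed by (ii). Since there are at least two actions, $r\ge1$. For the witnessing information set, at most one call with parameter $r-1$ fails. So a choice is available, and the procedure succeeds.

Let $\ell\le N^2$ be the total length of the sequences in $S(\Tt)$, and let $A\le2N$ be the number of actions. Consider one call together with its descendants that have the same parameter $r$. Step 2 preserves the total length of the arguments. Step 3 decreases it, because each sequence goes to one subcall and loses an action. Step 4 makes at most one such subcall, on a shorter argument. So steps 3 and 4 are executed at most $\ell$ times among these calls.

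The running time therefore satisfies $T(0)=N^{O(1)}$ and $T(r)\le\ell A\,T(r-1)+N^{O(1)}$. Hence $T(r)=N^{O(r+1)}$. We try $r=0,1,\dots$ until the first success. The last assertion follows from Lemma~\ref{lem:rank}.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Replace $\Gamma$ by $\lceil\log L/(\kappa d^2)\rceil$ disjoint copies, and multiply $\kappa$ by the same number. This preserves both hypotheses. With the new $\kappa$, put $t=\kappa d^2$. Then $\tau/2\le t\le\tau$. Let $U$ be the universe and let $F_1,\dots,F_M$ be the sets. By adding empty sets we may assume $M\ge t$. Construct an $(M,t)$-universal set $R$, and note that $|R|\ge2^t$.

\emph{The structure.} There are information sets $V_1,\dots,V_d$, each with $2^t$ actions. For each \emph{link} $e=(i,j)$ with $1\le i<j\le d$, there is an information set $Z_e$ with actions indexed by $R\uplus U$. There are also information sets $X_{e,1},\dots,X_{e,M}$ with actions $0,1,\star$.

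Chance chooses a link $e=(i,j)$, and $Z_e$ is played.
\begin{itemize}
\item After $y\in R$: test $X_{e,l}=y_l$ for all $l$, then play $V_i$.
\item After $u\in U$: test $X_{e,l}=\star$ for all $l$ with $u\in F_l$, then play $V_j$.
\end{itemize}
This structure can be built in time $2^{O(\tau)}$.

\emph{A small cover gives a small span.} Let $(F_l)_{l\in J}$ be a cover with $|J|\le\kappa$. First play $X_{e,l}$ for all links $e$ and all $l\in J$. There are at most $3^{t/2}$ outcomes.

Fix an outcome and a link $e=(i,j)$. If some $X_{e,l}$ was given $\star$, all tests that lead to $V_i$ in this link fail, and we assign $e$ to $j$. Otherwise all tests that lead to $V_j$ fail, because $J$ is a cover, and we assign $e$ to $i$.

Next, chance chooses an index $i$, and $V_i$ is played. Chance then chooses a link assigned to $i$; if there is none, the play ends. The play continues with that link's subtree of $\Tt$, in which the actions already played are fixed. This subtree uses only $Z_e$ and the $X_{e,l}$.

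The result has ALR by $(\ast)$ and satisfies Proposition~\ref{prop:cover}(c). Its size is at most $3^{t/2}\,2^t(d+|\Tt|)=2^{O(\tau)}$.

\emph{Without a small cover all spans are large.} Suppose $\opt(\Gamma)>t$, and let $S=S(\Tt)$. Give the actions of the $V_i$ and $Z_e$ the \emph{price} $t$. Give the actions $0$ and $1$ of the $X_{e,l}$ the price $1$. We consider sequences $\rho$ without $\star$ whose total price $p(\rho)$ is less than $t(d-1)$.

Call a vertex $i$ \emph{intact} if $\rho$ does not meet $V_i$. Call a link $e$ \emph{intact} if $\rho$ does not meet $Z_e$ and meets fewer than $t$ of the $X_{e,l}$. Each vertex or link that is not intact accounts for a price of at least $t$. So there are at most $d-2$ of them in total. A complete graph on $d'$ vertices stays connected when at most $d'-2$ edges are deleted. Hence there are at least two intact vertices, and the intact links between intact vertices connect them all.

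Let $e=(i,j)$ be an intact link with intact ends. By universality, some $y\in R$ agrees with $\rho$ on the $X_{e,l}$ that $\rho$ meets. Since $\opt(\Gamma)>t$, some $u\in U$ lies in none of the corresponding sets $F_l$. So $S|_\rho$ has a sequence that meets $Z_e$ and $V_i$, and one that meets $Z_e$ and $V_j$. It follows that one component $C_\rho$ of $S|_\rho$ meets $V_i$ for all intact $i$.

We prove by downward induction on $p(\rho)$ that
\[
\spn(C_\rho)\ge2^{t(d-1)-p(\rho)} .
\]
By Proposition~\ref{prop:rec}, $\spn(C_\rho)=\sum_{a\in\act(I)}\spn(C_\rho|_a)$ for some $I$ met by $C_\rho$. Let $c\in\{1,t\}$ be the price of its actions other than $\star$. There are at least $2^c$ such actions $a$. It suffices to show that each has $\spn(C_\rho|_a)\ge2^{t(d-1)-p(\rho)-c}$.

This is trivial if the exponent is at most $0$. Otherwise $C_{\rho a}$ is defined. Vertices intact for $\rho a$ are intact for $\rho$, so $C_{\rho a}$ is a component of $C_\rho|_a$. The induction hypothesis then gives the bound.

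For empty $\rho$ we obtain $\spn(\Tt)\ge2^{t(d-1)}\ge2^{\tau(d-1)/2}$.
\end{proof}

For the bound under ETH we need set cover instances with a growing gap. The next lemma is the threshold graph composition of Lin, Ren, Sun and Wang~\cite{LRSW}, applied to 3-SAT with different parameters. We give the proof so that these parameters can be checked.

\begin{lemma}\label{lem:sat}
Let $\varphi$ be a 3-CNF formula with $n$ variables, where $n$ is sufficiently large. Put $d=\lfloor n^{1/36}\rfloor$ and $g=d^2$. In time $2^{O(n/g)}$ one can compute a set cover instance $\Gamma$ and an integer $\kappa$ with $g\kappa=O(n/g)$, such that $\opt(\Gamma)\le\kappa$ if $\varphi$ is satisfiable and $\opt(\Gamma)>g\kappa$ otherwise.
\end{lemma}

\begin{proof}
Put $\beta=g^2$, $w=36g^{10}$, $m=w\beta^3=36g^{16}$, $\kappa=2m$ and $c=4g$. Since $g^{18}\le n$, we have $g\kappa\le72n/g$.

Split the variables into $\beta$ blocks of size at most $\lceil n/\beta\rceil$. Let $\mathbb F$ be the field with $2^{\lceil n/\beta^2\rceil}$ elements, and choose $m$ distinct \emph{points} in it. Encode the assignments of each block injectively as polynomials over $\mathbb F$ of degree less than $\beta$.

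A \emph{window} $T$ is a set of three blocks. A \emph{solution} $\sigma$ of $T$ assigns these blocks and satisfies all clauses whose variables lie in them. For a point $z$ and $y\in\mathbb F^\beta$, say that $\sigma$ \emph{matches} $(z,y)$ if, for each block $i\in T$, its polynomial takes the value $y_i$ at $z$.

The elements of $\Gamma$ are the tuples $(p,z,y^1,T^1,\dots,y^c,T^c)$. Here $1\le p\le w$, $z$ is a point, each $y^l$ is in $\mathbb F^\beta$ and each $T^l$ is a window. There are two kinds of sets.
\begin{itemize}
\item $A(p,T,\sigma)$, for a solution $\sigma$ of $T$, contains the tuples with this $p$ such that, for some $l$, $T^l=T$ and $\sigma$ matches $(z,y^l)$.
\item $B(z,y)$ contains the tuples with this $z$ such that $y\notin\{y^1,\dots,y^c\}$.
\end{itemize}
Since $|\mathbb F|^\beta=2^{O(n/\beta)}$, the construction takes time $2^{O(cn/\beta)}=2^{O(n/g)}$.

Suppose $\varphi$ has a satisfying assignment. Choose $A(p,T,\sigma)$ for all $p$ and $T$, where $\sigma$ is its restriction to $T$. Choose $B(z,y)$ for each $z$, where $y$ lists the values of its polynomials at $z$. These are at most $\kappa$ sets. A tuple missed by $B(z,y)$ has $y^l=y$ for some $l$, and so lies in the chosen set for $p$ and $T^l$.

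Conversely, take a cover with at most $g\kappa=2gm$ sets. For some $p$, it has at most $2gm/w=2g^7$ sets $A(p,\cdot,\cdot)$. Their solutions involve at most $6g^7$ polynomials. Call a point \emph{good} if no two distinct ones agree there. At most $\binom{6g^7}{2}\beta\le m/2$ points are not good. So for some good $z$, the cover has at most $4g=c$ sets $B(z,\cdot)$. List their vectors as $y^1,\dots,y^c$, padding the list arbitrarily.

Suppose that for each $l$ there is a window $T^l$ such that no chosen $A(p,T^l,\sigma)$ has $\sigma$ matching $(z,y^l)$. Then $(p,z,y^1,T^1,\dots,y^c,T^c)$ is not covered. Hence, for some $l$, every window has a chosen solution that matches $(z,y^l)$. Since $z$ is good, these solutions agree on common blocks. Every clause lies in a window, so together they satisfy $\varphi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noauto}]
(1) Suppose some algorithm runs in time $K^{O(1)}$. In the first case of Lemma~\ref{lem:gap} it halts within $2^{C\tau}$ steps, where $C$ does not depend on $d$. Fix an integer $d>2C+1$. In the second case it cannot halt within $2^{C\tau}$ steps, since every span is larger than that. Running it for this long distinguishes $\opt(\Gamma)\le\kappa$ from $\opt(\Gamma)>\kappa d^2$ in time $2^{O(\kappa)}L^{O(1)}$. By~\cite{LRSW}, $\mathrm{FPT}=\mathrm W[2]$.

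(2) Apply Lemma~\ref{lem:sat} and then Lemma~\ref{lem:gap}, with the same $d$. Here $\tau=O(n/d^2)$, and so $\tau^{1/40}=O(n^{1/40})=o(d)$. If $\varphi$ is satisfiable, the supposed algorithm halts within $2^{C\tau^{41/40}}$ steps, for some constant $C$. For large $n$ this is less than $2^{\tau(d-1)/2}$. So if $\varphi$ is unsatisfiable, it cannot halt within that time. This decides 3-SAT in time $2^{O(\tau d)}=2^{O(n/d)}=2^{o(n)}$, contrary to ETH.
\end{proof}

\end{document}
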